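# Corner Points and a Maximum Principle for Optimisation over the Efficient Set

Claude

*Autonomous unpublished manuscript*

Liu and Ehrgott proved that a linear function with a positive coefficient attains its maximum over the non-dominated set of a multi-objective linear programme at an incomplete vertex of the upper image. We determine all continuous functions that have this property for every programme with a compact feasible set. We show that each of them is already maximised at a corner point, that is, at a non-dominated point that projects to a vertex when one objective is deleted. The reduction to corner points extends to convex problems. There can be arbitrarily fewer corner points than incomplete vertices, and none of them can be discarded. We then allow optimal solutions that are not vertices. For continuous functions without local maxima on $(k+1)$-dimensional coordinate slices, we give a necessary and sufficient second-order condition for every linear programme to have an optimal solution that stays non-dominated after the deletion of between one and $k$ objectives. The optimal value is located in the same way for convex problems with a closed non-dominated set. Finally, we determine the continuous functions for which such a reduction holds without convexity.

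**Keywords:** Multi-objective optimisation, optimisation over the efficient set, incomplete vertex, maximum principle, nadir point.

## 1. Introduction

A multi-objective optimisation problem usually has many efficient solutions, and only one of them can be implemented. If the choice is governed by a function $M$ of the $p$ objective values, it amounts to maximising $M$ over the non-dominated set. This problem goes back to Philip [18], and it is NP-hard even when all data are linear [10]. Exact methods therefore depend on theorems that confine an optimal solution to a small part of the non-dominated set.

Liu and Ehrgott [15] obtained such a theorem for multi-objective linear programmes. If $M$ is linear and has a positive coefficient, then some optimal solution is an *incomplete* vertex, one that minimises a weighted sum of the objectives in which some weight is zero. Their dual algorithm rests on this result. They name nonlinear functions and nonconvex problems as subjects for further research. It is natural to ask which functions obey their theorem, and whether all incomplete vertices are needed.

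We answer both questions for problems with a compact feasible set. A continuous function obeys the theorem if and only if it is quasiconvex between incomparable points and, at every point, some nonnegative coordinate ray contains no smaller value (Theorem 2). Such a function always satisfies a stronger conclusion. It suffices to examine the extreme points of the subproblems with $p-1$ objectives, and this is true for convex problems as well. For linear programmes no smaller candidate set serves all the functions considered in [15] (Theorem 3).

Many more functions, including some nonlinear concave ones, are always maximised at an incomplete point that need not be a vertex. Among continuous functions without a local maximum, we characterise these by a condition on the gradient and on one direction of curvature. This is the last of $p-1$ distinct levels described in Theorem 4. Level $k$ allows the deletion of at most $k$ objectives and assumes that there is no local maximum in any $k+1$ of the variables. The theorem needs no differentiability. It covers convex problems, with an additional term when the non-dominated set is not closed.

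Section 2 introduces the notation, and Section 3 reviews earlier results. Section 4 deals with vertices and corner points and derives an algorithm for the linear case. In Section 5 we prove the second-order characterisation. Section 6 treats nonconvex and discrete problems.

## 2. Preliminaries

Consider the multi-objective optimisation problem (MOP)

$$\min\{f(x):x\in\mathcal X\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^p$ is continuous, $p\geqq2$, and $\mathcal X$ is nonempty and compact. Let $\mathcal Y:=f(\mathcal X)$. The *upper image* is the closed set $\mathcal P:=\mathcal Y+\mathbb R^p_{\geqq}$.

We call (1) a multi-objective linear programme (MOLP) if $f$ is linear and $\mathcal X$ is a polytope. We call it a convex problem (CMOP) if $\mathcal P$ is convex, as is the case when $\mathcal X$ and all $f_i$ are convex. Examples will be specified by $\mathcal Y$, with $f$ the identity.

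The relations $\leqq$ and $<$ between vectors are componentwise. We write $[p]:=\{1,\dots,p\}$, $e^i$ for the unit vectors, $e$ for their sum and $|\cdot|$ for the Euclidean norm. For $S\subseteq[p]$, the space $\mathbb R^S$ consists of the vectors in $\mathbb R^p$ that vanish outside $S$. The projection $\pi_S$ deletes the components in $S$, and $\pi_i:=\pi_{\{i\}}$. Thus $\pi_S\mathcal P$ is the upper image of the subproblem without the objectives in $S$.

**Definition 1.** *A point $y\in\mathcal P$ is non-dominated if $z\in\mathcal P$ and $z\leqq y$ imply $z=y$. The set of these points is $\mathcal P_N$. Two vectors are incomparable if their difference has both a positive and a negative component.*

We use the following standard facts [8]. The set $\mathcal P_N$ is contained in $\mathcal Y$, and its points are pairwise incomparable. For every $z\in\mathcal P$ there is a $y\in\mathcal P_N$ with $y\leqq z$. For an MOLP, $\mathcal P_N$ is a union of bounded faces of $\mathcal P$ that contains all vertices. In particular it is compact.

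For a continuous function $M:\mathbb R^p\to\mathbb R$ we study

$$\max\{M(y):y\in\mathcal P_N\}\tag{2}$$

and its special case

$$\max\{\mu^Ty:y\in\mathcal P_N\}.\tag{3}$$

**Definition 2.** *For a CMOP, a weight at $y\in\mathcal P_N$ is a vector $\lambda\neq0$ with $\lambda^Tz\geqq\lambda^Ty$ for all $z\in\mathcal P$. The point $y$ is incomplete if some weight at $y$ has a zero component, and complete otherwise.*

Weights are nonnegative, and the face exposed by $\lambda$ is non-dominated exactly when $\lambda>0$. For vertices of an MOLP, Definition 2 therefore agrees with Definition 5 of [15]. The next definition refines it and needs no convexity.

**Definition 3.** *A nonempty set $S\subseteq[p]$ is removable at $y\in\mathcal P_N$ if $z\in\mathcal P$ and $\pi_Sz\leqq\pi_Sy$ imply $\pi_Sz=\pi_Sy$. For $1\leqq k\leqq p-1$, let $\mathcal R_k$ be the set of points of $\mathcal P_N$ that have a removable set with at most $k$ elements.*

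The set $[p]$ is always removable, and $\mathcal R_1\subseteq\dots\subseteq\mathcal R_{p-1}$. For an MOLP each $\mathcal R_k$ is compact, because the non-dominated sets of all subproblems are compact.

**Proposition 1.** *For a CMOP, $\mathcal R_{p-1}$ is the set of incomplete points.*

*Proof.* If a weight at $y$ has a zero component, then the indices of its zero components form a removable proper subset of $[p]$. Conversely, let $S\neq[p]$ be removable at $y$. Then $\pi_Sy$ is a boundary point of the convex set $\pi_S\mathcal P$. The inner normal of a supporting hyperplane, extended by zeros, is a weight at $y$. □

**Definition 4.** *For a CMOP, $c\in\mathcal P_N$ is a corner point of type $i$ if $\pi_ic$ is an extreme point of $\pi_i\mathcal P$. The set of these points is $\mathcal C_i$, and $\mathcal C:=\bigcup_i\mathcal C_i$.*

**Example 1.** Let $p=3$ and let $r\geqq1$ be an integer. Let $\mathcal Y$ be the convex hull of $e^3$ and the points

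$$b^j:=(1+j^2,\;1+(r-j)^2,\;0)^T,\qquad j=0,\dots,r.$$

The point $e^3$ is the only minimiser of $y_1$ on $\mathcal Y$. For large $L$, the point $b^j$ is the only minimiser of $(r-j)y_1+jy_2+Ly_3$. Hence $\mathcal P$ has $r+2$ vertices. Each minimises $y_1$ or $y_3$, so all are incomplete. On the other hand,

$$\mathcal C_1=\{e^3,b^r\},\qquad\mathcal C_2=\{e^3,b^0\},\qquad\mathcal C_3=\{e^3\}.$$

There are three corner points for every $r$.

## 3. A Review of Results on the Location of Optimal Solutions

Benson [3] showed that a linear function attains its maximum over the efficient set of an MOLP at an efficient vertex. Bolintineanu [5] studied the corresponding problem for quasiconvex maximisation, and Yamamoto [21] surveys the resulting algorithms. Liu and Ehrgott narrowed the set of vertices as follows.

**Theorem 1** ([15], Theorem 5). *For an MOLP and a vector $\mu$ with a positive component, (3) has an optimal solution at an incomplete vertex of $\mathcal P$.*

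For convex problems, [15] applies this idea to approximating polyhedra but gives no counterpart of Theorem 1. Other methods for the convex case use penalisation [12] or compute approximately stationary points [20].

The closest result for a particular function concerns the nadir point. Ehrgott and Tenfelde-Podehl [9] showed, without convexity, that the maximum of $y_i$ over $\mathcal P_N$ can be found from the subproblems with $p-1$ objectives. Alves and Costa [1] developed an exact weight space method for the nadir values of an MOLP. Our Theorem 3 extends the reduction of [9], for convex problems, to functions with several positive coefficients. Theorem 5 shows that this extension fails without convexity.

Subproblems also occur in descriptions of the efficient set itself. Lowe et al. [17] express the weakly efficient set of a convex problem through the efficient sets of its subproblems. Lovison and Pecci [16] and Gebken et al. [11] relate subproblems to the boundary of Pareto sets and Pareto critical sets of smooth problems. These works do not ask which functions are maximised on that boundary.

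We borrow several techniques. Proposition 3 uses the classical inverse positivity argument for matrices with nonpositive off-diagonal entries [4]. Touching functions and sup-convolutions come from the theory of viscosity solutions [7], and the first step of Proposition 8 is a known fact of proximal analysis [6]. Our curvature condition is related to the subaffine functions of Harvey and Lawson [14] and to the second-order tests for quasiconvexity of Barron et al. [2]. We prove everything that we need from these sources.

## 4. Optimal Solutions at Corner Points

### 4.1. *Properties of corner points*

Throughout this subsection (1) is a CMOP.

**Proposition 2.** *For every extreme point $q$ of $\pi_i\mathcal P$ there is exactly one $c\in\mathcal P_N$ with $\pi_ic=q$. It is an extreme point of $\mathcal P$ and belongs to $\mathcal R_1$. Moreover, for every $y\in\mathcal P$ there is a $z\in\operatorname{conv}\mathcal C_i$ with $\pi_iz\leqq\pi_iy$.*

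*Proof.* The point $q$ is non-dominated in $\pi_i\mathcal P$. Otherwise it would be the midpoint of two points $q\pm d\in\pi_i\mathcal P$ with $0\neq d\geqq0$. The set $\{z\in\mathcal P:\pi_iz=q\}$ is a closed half-line and a face of $\mathcal P$. Its end point $c$ is therefore an extreme point of $\mathcal P$. It is the only non-dominated point of the half-line, and $\{i\}$ is removable at $c$.

A closed convex set that contains no line is the sum of its recession cone and the convex hull of its extreme points ([19], Theorem 18.5). The recession cone of $\pi_i\mathcal P$ is $\mathbb R^{p-1}_{\geqq}$, which gives the last assertion. □

For an MOLP, every corner point is thus an incomplete vertex. The next proposition combines the information from the different subproblems.

**Proposition 3.** *Let $y\in\mathcal P_N$ and $l\in I\subseteq[p]$. There are $z\in\operatorname{conv}\bigcup_{i\in I}\mathcal C_i$ and $t\geqq0$ such that*

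$$z_j=(y+te^l)_j\quad(j\in I),\qquad z_j\leqq y_j\quad(j\notin I).$$

*Proof.* For each $i\in I$ choose $z^i\in\operatorname{conv}\mathcal C_i$ with $\pi_iz^i\leqq\pi_iy$. Let $A$ be the square matrix with entries $A_{ji}:=z^i_j-y_j$ for $i,j\in I$. Its off-diagonal entries are nonpositive. For $0\neq\alpha\geqq0$ put $z(\alpha):=\sum_i\alpha_iz^i/\sum_i\alpha_i\in\mathcal P$. Then

$$z(\alpha)_j=y_j+\frac{(A\alpha)_j}{\sum_i\alpha_i}\quad(j\in I),\qquad z(\alpha)_j\leqq y_j\quad(j\notin I).$$

If $A\alpha\leqq0$ for some such $\alpha$, then $z(\alpha)\leqq y$. Hence $z(\alpha)=y$ and we can take $t=0$.

Suppose that there is no such $\alpha$. We claim that $A\alpha\geqq0$ implies $\alpha\geqq0$. Let $A\alpha\geqq0$ and split $\alpha=\alpha^+-\alpha^-$ into its positive and negative parts. If $\alpha^-_j=0$, then $(A\alpha^-)_j\leqq0$ by the sign pattern of $A$. If $\alpha^-_j>0$, then $\alpha^+_j=0$, so $(A\alpha^-)_j\leqq(A\alpha^+)_j\leqq0$. Thus $A\alpha^-\leqq0$, and our supposition gives $\alpha^-=0$.

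Applying the claim to $\pm\alpha$ shows that $A\alpha=0$ implies $\alpha=0$. So $A$ is invertible, and $\alpha:=A^{-1}e^l$ is nonnegative and nonzero. The point $z(\alpha)$ has the required form. □

### 4.2. *The functions that are maximised at an incomplete vertex*

We consider two conditions on $M$.

- **(Q)** If $a$ and $b$ are incomparable, then $M\leqq\max\{M(a),M(b)\}$ on the segment joining them.
- **(A)** For every $y\in\mathbb R^p$ there is an index $l$ such that $M(y+te^l)\geqq M(y)$ for all $t\geqq0$.

The convex hull of incomparable points may contain comparable points. Nevertheless, (Q) controls $M$ on all of it.

**Proposition 4.** *Let $M$ satisfy (Q), and let $z$ be a convex combination of pairwise incomparable points $a^1,\dots,a^r$. Then $M(z)\leqq\max_iM(a^i)$.*

*Proof.* We use induction on $r$, the case $r=1$ being trivial. Let $z=\sum_i\alpha_ia^i$, where we may assume that all $\alpha_i>0$. Then $z$ lies between $z+\alpha_2(a^1-a^2)$ and $z-\alpha_1(a^1-a^2)$. These two points are incomparable, and each is a convex combination of $r-1$ of the $a^i$. Apply (Q) and the induction hypothesis. □

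Our first main result is the following.

**Theorem 2.** *For a continuous function $M$ the following statements are equivalent.*

1. *For every MOLP, (2) has an optimal solution at an incomplete vertex.*
2. *For every CMOP and every $y\in\mathcal P_N$, there is a corner point $c$ with $M(c)\geqq M(y)$.*
3. *$M$ satisfies (Q) and (A).*

*Proof.* $3\Rightarrow2$. Let $y\in\mathcal P_N$ and choose $l$ as in (A). Proposition 3 with $I=[p]$ gives $t\geqq0$ with $y+te^l\in\operatorname{conv}\mathcal C$. Corner points are pairwise incomparable. By Proposition 4, some $c\in\mathcal C$ satisfies $M(c)\geqq M(y+te^l)\geqq M(y)$.

$2\Rightarrow1$. An MOLP has finitely many corner points, and all of them are incomplete vertices.

$1\Rightarrow3$. Let $\mathcal Y$ be the segment between incomparable points $a$ and $b$. Then $\mathcal P_N=\mathcal Y$, and $\mathcal P$ has no vertices other than $a$ and $b$. This gives (Q).

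Suppose that (A) fails at $y$. Then there are $t_i>0$ with $M(y+t_ie^i)<M(y)$ for all $i$. For small $\epsilon>0$, the points $z^i:=y+t_ie^i-\epsilon e$ satisfy $M(z^i)<M(y)$ and $e^Tz^i>e^Ty$. Let $\mathcal Y:=\operatorname{conv}\{y,z^1,\dots,z^p\}$. The point $y$ minimises $e^Tz$ on $\mathcal Y$, so it is non-dominated. If $i\in S\neq[p]$, then $\pi_Sz^i<\pi_Sy$, so $S$ is not removable at $y$. By Proposition 1, $y$ is complete. Every incomplete vertex is therefore one of the $z^i$, and none of these is optimal. □

Conditions (Q) and (A) hold for every quasiconvex function that is nondecreasing in at least one variable. They hold for $\mu^Ty$ exactly when $\mu$ has a nonnegative component, so Theorem 2 contains Theorem 1. For a CMOP, statement 2 says that the supremum in (2) equals the supremum over $\mathcal C$. It also says that some corner point is optimal whenever an optimal solution exists.

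### 4.3. *The algorithm for solving* (3)

For linear functions we can say exactly which corner points are needed.

**Theorem 3.** *Let $I(\mu):=\{i:\mu_i>0\}$.*

1. *Let $I(\mu)\neq\emptyset$. For every CMOP and every $y\in\mathcal P_N$ there are $i\in I(\mu)$ and $c\in\mathcal C_i$ with $\mu^Tc\geqq\mu^Ty$.*
2. *Every corner point of an MOLP is the unique optimal solution of (3) for some $\mu$ with $I(\mu)\neq\emptyset$.*
3. *For every $\mu$ and every $i\in I(\mu)$ there is an MOLP for which (3) has a unique optimal solution, and $\{i\}$ is the only removable proper subset of $[p]$ at this solution.*

*Proof.* (1) Apply Proposition 3 with $I=I(\mu)$ and any $l\in I$. The resulting point satisfies $\mu^Tz\geqq\mu^Ty$. It is a convex combination of corner points with types in $I$, and one of these has value at least $\mu^Tz$.

(2) Let $c\in\mathcal C_i$. Since $\pi_ic$ is a vertex of $\pi_i\mathcal P$, there is a $\lambda$ with $\lambda_i=0$ whose minimisers on $\mathcal P$ are the points that project to $\pi_ic$. By Proposition 2, $c$ is the only vertex among them. For small $\epsilon>0$, the vector $\mu:=-\lambda+\epsilon e^i$ therefore gives $c$ a larger value than every other vertex. As $\mathcal P_N$ lies in the convex hull of the vertices, $c$ is the unique optimal solution.

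(3) For $j\neq i$ let $d^j:=e^j-e/p-Le^i$, with $L>0$ so large that all $\mu^Td^j<0$. Let $\mathcal Y$ be the convex hull of $0$ and the $d^j$. Since $\sum_{l\neq i}d^j_l=1/p$, the origin is the only minimiser of $\sum_{l\neq i}y_l$ on $\mathcal Y$. Hence it is non-dominated and $\{i\}$ is removable there. It is also the only maximiser of $\mu^Ty$ on $\mathcal Y$. A proper subset $S$ that contains some $j\neq i$ is not removable, because $\pi_Sd^j<0$. □

By parts 1 and 2, $\mathcal C$ is the smallest set that can replace the incomplete vertices in Theorem 1 for all admissible $\mu$ at once. By part 3, no index of $I(\mu)$ can be omitted in general, and subproblems with $p-2$ objectives do not suffice. Part 1 and Proposition 2 prove the correctness of Algorithm 1.

---

**Algorithm 1** Corner point algorithm for solving (3).

**Input:** an MOLP and a vector $\mu$ with $I(\mu)\neq\emptyset$

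**Output:** an optimal solution $y^*$ of (3)

1. For each $i\in I(\mu)$, compute the vertices of $\pi_i\mathcal P$, for example by the method of [13].
2. For each such $i$ and each vertex $q$, solve the linear programme $\min\{f_i(x):x\in\mathcal X,\ \pi_if(x)\leqq q\}$ and record $f(x)$ for an optimal $x$.
3. Return a recorded point $y^*$ with the largest value of $\mu^Ty$.

---

All vertex enumeration takes place in dimension $p-1$. For $p=3$, step 1 consists of at most three bi-objective linear programmes.

**Example 2.** Let $\mu=(1,2,0)^T$ in Example 1. Step 2 solves four linear programmes and records $e^3$, $b^r$ and $b^0$, with values $0$, $r^2+3$ and $2r^2+3$. Hence $b^0$ is optimal. The other $r-1$ incomplete vertices are not candidates.

## 5. Optimal Solutions at Incomplete Points

Condition (Q) arises only because Theorem 1 asks for a vertex. We now ask when an optimal solution exists in $\mathcal R_k$. Throughout this section (1) is a CMOP and $1\leqq k\leqq p-1$.

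### 5.1. *Trade-offs between the objectives*

Fix $y\in\mathcal P_N$ and let $\mathcal T:=\{t(z-y):z\in\mathcal P,\ t\geqq0\}$. This is a convex cone that contains $\mathbb R^p_{\geqq}$. If $d\in\mathcal T$, then $y+td\in\mathcal P$ for all small $t>0$.

**Definition 5.** *We write $i\to j$ if $\sigma e^i-e^j\in\mathcal T$ for some $\sigma>0$, and we put $D(i):=\{j:i\to j\}$.*

For $i\neq j$, this means that objective $j$ can be improved at the expense of objective $i$ alone. The relation is reflexive. It is transitive because $\tau(\sigma e^i-e^j)+(\tau e^j-e^l)=\tau\sigma e^i-e^l$.

**Proposition 5.** *The set $D(i)$ is the smallest removable set that contains $i$. Hence $y\in\mathcal R_k$ if and only if $|D(i)|\leqq k$ for some $i$.*

*Proof.* If $i\in S$ and $i\to j\notin S$, then the points $y+t(\sigma e^i-e^j)$ show that $S$ is not removable. So every removable set that contains $i$ contains $D(i)$.

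Suppose that $D(i)$ is not removable. Then some $d\in\mathcal T$ has $d_j\leqq0$ for all $j\notin D(i)$ and $d_l<0$ for some $l\notin D(i)$. By adding nonnegative multiples of the vectors $\sigma_je^i-e^j\in\mathcal T$ for $j\in D(i)\setminus\{i\}$, we make all components other than the $i$th nonpositive. Adding a nonnegative vector then gives $\sigma e^i+d_le^l\in\mathcal T$ with $\sigma>0$. Thus $i\to l$, a contradiction. □

For an MOLP and $i\neq j$, we have $i\to j$ exactly when

$$\min\{f_j(x):x\in\mathcal X,\ f_l(x)\leqq y_l\text{ for }l\neq i,j\}<y_j.$$

So $p(p-1)$ linear programmes decide membership in all the sets $\mathcal R_k$. In particular, $y$ is complete if and only if $i\to j$ for all $i$ and $j$. This is a necessary and sufficient test of the kind asked for in Section 5.1 of [15].

Next we construct non-dominated points near $y$. "For small $v$" means for all $v$ in a neighbourhood of $0$ in the subspace concerned.

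**Proposition 6.** *Fix $i$, let $D:=D(i)$ and $B:=\{j\in D:j\not\to i\}$, and define*

$$\gamma(v):=\inf\{s\in\mathbb R:y+v+se^i\in\mathcal P\},\qquad v\in\mathbb R^D.$$

*Near $0$ the function $\gamma$ is finite, convex and Lipschitz, and $\gamma(0)=0$. For small $v$ there is an $r(v)\in\mathbb R^B$ with $r(v)\geqq0$ such that*

$$y+v+\gamma(v)e^i-r(v)\in\mathcal P_N,$$

*and $r(v)\to0$ as $v\to0$.*

*Proof.* Let $\mathcal Q:=\mathcal P\cap(y+\mathbb R^D)$, and take interiors relative to $y+\mathbb R^D$. If $l\in D\setminus B$, then $l\to j$ for all $j\in D$. Hence $\sigma e^l-\sum_{j\in D}e^j\in\mathcal T$ for some $\sigma>0$. It follows that $\mathcal Q$ contains a point that is strictly smaller than $y+e^l$ in every component in $D$. So $y+e^l$ is an interior point of $\mathcal Q$.

For $l=i$ this gives $\gamma\leqq1$ near $0$. Since $\mathcal P$ is closed, convex and bounded below, the infimum is attained there, and $\gamma$ is finite and convex. It is therefore Lipschitz near $0$. As $y$ is non-dominated, $\gamma(0)=0$.

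The point $z:=y+v+\gamma(v)e^i$ lies in $\mathcal Q$ but not in its interior, and it tends to $y$ as $v\to0$. For small $v$ and all $l\in D\setminus B$, the point $z+e^l$ is interior. Thus $z-\delta e^l\notin\mathcal P$ for all $\delta>0$, since otherwise $z$ would be interior by convexity.

Choose $y'\in\mathcal P_N$ with $y'\leqq z$. We have just shown that $y'_l=z_l$ for $l\in D\setminus B$. Since $D$ is removable, $y'_j=y_j=z_j$ for $j\notin D$. So $r(v):=z-y'$ is a nonnegative vector in $\mathbb R^B$. As $v\to0$, every accumulation point of $y'$ lies in the compact set $\mathcal Y$ and is $\leqq y$. It therefore equals $y$, and $r(v)\to0$. □

The following proposition finds a piece of $\mathcal P_N$ of dimension at least $k$ that lies above a hyperplane with positive normal in a coordinate slice.

**Proposition 7.** *Let $y\in\mathcal P_N\setminus\mathcal R_k$. Let $u\in\mathbb R^p$ have a nonnegative component and at most $k$ zero components. Suppose that for some $L\geqq0$*

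$$u^T(y'-y)\leqq L|y'-y|^2\quad\text{for all }y'\in\mathcal P_N\text{ near }y.\tag{4}$$

*Then there is an index $i$ such that $D:=D(i)$ has more than $k$ elements and $u_j>0$ for all $j\in D$. Moreover, for small $v\in\mathbb R^D$ with $u^Tv=0$,*

$$\gamma(v)\geqq0\quad\text{and}\quad y+v+\gamma(v)e^i\in\mathcal P_N.$$

*Proof.* Among the indices with $u_i\geqq0$, choose $i$ so that $|D(i)|$ is smallest. By Proposition 5, $|D|>k$. If $j\in B$, then $D(j)\subseteq D\setminus\{i\}$, so $u_j<0$. Hence there is a $\kappa>0$ with $-u^Tr(v)\geqq\kappa|r(v)|$.

Insert the points of Proposition 6 into (4). Since $\gamma$ is Lipschitz, there is a constant $L'$ such that, for small $v\in\mathbb R^D$,

$$u^Tv+u_i\gamma(v)+\kappa|r(v)|\leqq L'\big(|v|^2+|r(v)|^2\big).$$

As $r(v)\to0$, it follows that $\Gamma(v):=u^Tv+u_i\gamma(v)\leqq L'|v|^2$ for small $v$. The function $\Gamma$ is convex and $\Gamma(0)=0$. For $0<t\leqq1$ this gives $\Gamma(v)\geqq-\Gamma(-tv)/t\geqq-L't|v|^2$. Letting $t\to0$, we obtain

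$$u^Tv+u_i\gamma(v)\geqq0\quad\text{for small }v\in\mathbb R^D.\tag{5}$$

If $u_i=0$, then (5) forces $u_j=0$ for all $j\in D$. This is impossible because $|D|>k$. So $u_i>0$.

For $j\in D$ and small $t>0$ we have $\gamma(te^j)\leqq0$, and (5) gives $u_j\geqq0$. Hence $B=\emptyset$ and $r(v)=0$. Now $j\to i$ for every $j\in D$, so in fact $\gamma(te^j)<0$, and (5) gives $u_j>0$. Finally, (5) shows that $\gamma(v)\geqq0$ when $u^Tv=0$. □

### 5.2. *Touching functions and supergradients*

**Definition 6.** *Let $g$ be continuous. A twice continuously differentiable function $\varphi$ touches $g$ at $a$ if $g-\varphi$ has a local maximum at $a$. A vector $u$ is a supergradient of $g$ at $a$ if there is an $L\geqq0$ such that $g(a+h)\leqq g(a)+u^Th+L|h|^2$ for small $h$.*

Proposition 7 requires a bound on the number of zero components of $u$. We obtain it from the next result.

**Proposition 8.** *Let $g$ be continuous on a nonempty open set $U\subseteq\mathbb R^p$. There are $w\in U$ and a supergradient $u$ of $g$ at $w$ such that $w$ is a local maximiser of $g$ on $w+\mathbb R^J$, where $J:=\{j:u_j=0\}$.*

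*Proof.* First let $\tilde g$ be any continuous function on a closed ball of radius $2\rho$ in a Euclidean space. If $L$ is large, then for every $b$ in the concentric ball of radius $\rho$, the function $\tilde g(z)-L|z-b|^2$ attains its maximum at an interior point $z$. The vector $2L(z-b)$ is a supergradient of $\tilde g$ at $z$, so supergradients exist. If all supergradients at interior points vanish, then $z=b$. In that case $|\tilde g(b')-\tilde g(b)|\leqq L|b'-b|^2$ on the smaller ball, and $\tilde g$ is constant there.

Now choose $w$ and a supergradient $u$ of $g$ at $w$, with constant $L$, so that $u$ has as many nonzero components as possible. Let $T:=[p]\setminus J$. We may assume that $J\neq\emptyset$. For small $b\in\mathbb R^J$ define the continuous function

$$\tilde g(b):=\max\{g(w+s+b)-u^Ts-(L+1)|s|^2:s\in\mathbb R^T,\ |s|\leqq\delta\}.$$

Here $\delta>0$ is so small that the supergradient inequality holds for $|h|\leqq2\delta$, and that $u+2(L+1)s$ has no zero component in $T$ for $|s|\leqq\delta$. For $b=0$ the only maximiser is $s=0$, and $\tilde g(0)=g(w)$. Hence all maximisers satisfy $|s|<\delta$ when $b$ is small.

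Let $\zeta\in\mathbb R^J$ be a supergradient of $\tilde g$ at such a point $b$, and let $s$ be a corresponding maximiser. For $(s',b')$ near $(s,b)$,

$$g(w+s'+b')\leqq\tilde g(b')+u^Ts'+(L+1)|s'|^2,$$

with equality at $(s,b)$. Thus $u+2(L+1)s+\zeta$ is a supergradient of $g$ at $w+s+b$. The choice of $u$ forces $\zeta=0$. By the first paragraph, $\tilde g$ is constant near $0$. Therefore $g(w+b)\leqq\tilde g(b)=g(w)$ for small $b\in\mathbb R^J$. □

### 5.3. *The maximum principle*

**Definition 7.** *The function $M$ is $k$-non-satiated if it has no local maximiser on any slice $a+\mathbb R^S$ with $a\in\mathbb R^p$ and $|S|=k+1$.*

For $k=p-1$ this says only that $M$ has no local maximum, which is the usual assumption of local non-satiation. A differentiable function is $k$-non-satiated if its gradient never has more than $k$ zero components.

The next two conditions are required for every point $a$ and every $\varphi$ that touches $M$ at $a$.

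- **(G)** The gradient $\nabla\varphi(a)$ has a nonnegative component.
- **(H$_k$)** If $|S|=k+1$ and $\partial_j\varphi(a)>0$ for all $j\in S$, then some nonzero $v\in\mathbb R^S$ satisfies $\nabla\varphi(a)^Tv=0$ and $v^T\nabla^2\varphi(a)v\geqq0$.

If $M$ is twice continuously differentiable, it suffices to test $\varphi=M$. Indeed, every touching function then has the same gradient as $M$ at $a$, and $\nabla^2\varphi(a)-\nabla^2M(a)$ is positive semidefinite.

Our second main result is Theorem 4.

**Theorem 4.** *Let $1\leqq k\leqq p-1$, and let $M$ be continuous and $k$-non-satiated. The following statements are equivalent.*

1. *For every MOLP, (2) has an optimal solution in $\mathcal R_k$.*
2. *For every CMOP,*
$$\sup\{M(y):y\in\mathcal P_N\}=\sup\{M(y):y\in\mathcal R_k\cup(\operatorname{cl}\mathcal P_N\setminus\mathcal P_N)\}.$$
3. *$M$ satisfies (G) and (H$_k$).*

*The implication $1\Rightarrow3$ holds for every continuous $M$.*

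*Proof.* $2\Rightarrow1$. For an MOLP the sets $\mathcal P_N$ and $\mathcal R_k$ are compact.

$1\Rightarrow3$. Let $\varphi$ touch $M$ at $a$, and put $u:=\nabla\varphi(a)$ and $H:=\nabla^2\varphi(a)$. Let $V$ be a subspace orthogonal to $u$ on which $H$ is negative definite, possibly $V=\{0\}$. Let $d^j$ be finitely many vectors with $u^Td^j<0$. Consider the polytope

$$\mathcal Y:=a+\delta\operatorname{conv}\big((V\cap[-1,1]^p)\cup\{d^j\}_j\big).\tag{6}$$

Its points have the form $a+v+d$, where $v\in V$, $d$ is a nonnegative combination of the $d^j$, and $|v|,|d|=O(\delta)$. For some $\kappa>0$ we have $u^Td\leqq-\kappa|d|$ and $v^THv\leqq-2\kappa|v|^2$. Taylor's formula for $\varphi$ gives

$$M(a+v+d)-M(a)\leqq-\kappa|d|-\kappa|v|^2+O(\delta|d|)+o(|v|^2).$$

For small $\delta>0$, the point $a$ is therefore the only maximiser of $M$ on $\mathcal Y$. If (G) or (H$_k$) fails, we choose $V$ and the $d^j$ so that $a\in\mathcal P_N\setminus\mathcal R_k$. This contradicts statement 1.

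If (G) fails, then $u<0$. Take $V=\{0\}$ and $d^j:=e^j-\epsilon e$ for $j\in[p]$, with $\epsilon>0$ so small that all $u^Td^j<0$. The point $a$ minimises $-u^Ty$ on $\mathcal Y$, so it is non-dominated. At $a$ we have $j\to l$ for all $j$ and $l$, because $e^j-\epsilon e^l\geqq d^j$. By Proposition 5, $a\notin\mathcal R_k$.

If (H$_k$) fails for the set $S$, take $V:=\{v\in\mathbb R^S:u^Tv=0\}$. Fix $l\in S$. For $j\notin S$ let $d^j:=\epsilon e^j-e^l$, with $\epsilon>0$ so small that all $u^Td^j<0$. Define $\lambda_j:=u_j$ for $j\in S$ and $\lambda_j:=u_l/\epsilon$ for $j\notin S$. Then $\lambda>0$ and $\lambda^Ty$ is constant on $\mathcal Y$, so $a$ is non-dominated.

At $a$ we have $i\to j$ for all $i,j\in S$, because $u_je^i-u_ie^j\in V$. We also have $j\to l$ for all $j\notin S$. Thus every set $D(i)$ contains $S$, and again $a\notin\mathcal R_k$.

$3\Rightarrow2$. Let $\mathcal N:=\operatorname{cl}\mathcal P_N$, which is compact, and let $\mathcal E:=\mathcal R_k\cup(\mathcal N\setminus\mathcal P_N)$. Suppose that $\sup_{\mathcal E}M<\max_{\mathcal N}M$. We construct a touching function that violates (H$_k$).

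*Step 1: translating the non-dominated set.* Define the continuous function

$$g(w):=\max\{M(y+w):y\in\mathcal N\}.$$

By uniform continuity, there is an open ball $U$ about $0$ such that, for $w\in U$, no maximiser lies in $\mathcal E$. Choose $w\in U$, $u$ and $J$ as in Proposition 8. Put

$$q(h):=g(w)+u^Th+L|h|^2,$$

where $L$ is the constant of the supergradient. For all $y'\in\mathcal N$ and small $h$,

$$M(y'+w+h)\leqq g(w+h)\leqq q(h).\tag{7}$$

Let $K\subseteq\mathcal P_N\setminus\mathcal R_k$ be the compact set of maximisers for this $w$. Choose $y\in K$ of largest norm and let $a:=y+w$, so that $M(a)=g(w)=q(0)$.

We check the assumptions of Proposition 7.

- By (7) with $y'=y$, the function $q(\,\cdot-a)$ touches $M$ at $a$. By (G), $u$ has a nonnegative component.
- For small $b\in\mathbb R^J$ we have $M(a+b)\leqq g(w+b)\leqq g(w)=M(a)$. Since $M$ is $k$-non-satiated, $|J|\leqq k$.
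- Taking $h=y-y'$ in (7) gives (4).

Let $i$ and $D$ be as in Proposition 7, and put $V:=\{v\in\mathbb R^D:u^Tv=0\}$.

*Step 2: passing to the subspace $V$.* Since $u_i>0$, the function $q$ is strictly increasing in $h_i$ near $0$. Apply (7) with $y'=y+v+\gamma(v)e^i$, and with $h-\gamma(v)e^i$ in place of $h$. We obtain $\rho>0$ such that

$$M(a+v+h)\leqq q(h-\gamma(v)e^i)\leqq q(h)\tag{8}$$

for all $v\in V$ and $h\in\mathbb R^p$ with $|v|,|h|\leqq\rho$.

Suppose that $M(a+v)=q(0)$ for such a $v$. Then (8) gives $\gamma(v)=0$. Hence $y+v\in K$, and so $|y+v|\leqq|y|$. With $\psi(v):=4y^Tv+|v|^2$, this shows that

$$v\in V,\quad|v|\leqq\rho,\quad M(a+v)=q(0)\quad\Longrightarrow\quad\psi(v)\leqq-|v|^2.\tag{9}$$

*Step 3: a strictly curved touching function.* Write the points of $\mathbb R^p$ as $a+v+h$ with $v\in V$ and $h\in V^\perp$. For $\eta>0$ define

$$\varphi_\eta(a+v+h):=q(h)+|h|^2-\eta\psi(v).$$

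Let $(v_\eta,h_\eta)$ maximise $M-\varphi_\eta$ subject to $|v|,|h|\leqq\rho$. The value at $(0,0)$ is zero, so

$$\big[q(h_\eta)-M(a+v_\eta+h_\eta)\big]+|h_\eta|^2\leqq\eta\psi(v_\eta).\tag{10}$$

The bracket is nonnegative by (8). As $\eta\to0$, both terms on the left therefore tend to zero. Every accumulation point $v$ of $v_\eta$ satisfies $M(a+v)=q(0)$ and $\psi(v)\geqq0$, so $v=0$ by (9). Thus $v_\eta\to0$, and (10) yields $|h_\eta|^2=o(\eta)$.

For small $\eta$ the maximiser is interior, so $\varphi_\eta$ touches $M$ at $a+v_\eta+h_\eta$. Its gradient $u^\eta$ at this point satisfies $|u^\eta-u|=O(|h_\eta|+\eta)$. Hence

$$|u^\eta-u|^2=o(\eta).$$

In particular, $u^\eta_j>0$ for all $j\in D$ when $\eta$ is small.

Let $\xi\in\mathbb R^D$ be a unit vector orthogonal to $u^\eta$. Write $\xi=\xi'+\xi''$ with $\xi'\in V$ and $\xi''\in V^\perp$. Then

$$|\xi''|^2=\frac{(u^T\xi)^2}{\sum_{j\in D}u_j^2}\leqq\frac{|u-u^\eta|^2}{\sum_{j\in D}u_j^2}=o(\eta).$$

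Consequently, uniformly in $\xi$,

$$\xi^T\nabla^2\varphi_\eta\,\xi=2(L+1)|\xi''|^2-2\eta|\xi'|^2=-2\eta+o(\eta).$$

This is negative for small $\eta$. Any subset $S\subseteq D$ with $k+1$ elements now violates (H$_k$). □

If $\mathcal P_N$ is closed, statement 2 involves $\mathcal R_k$ alone. If also $k=p-1$, the supremum is attained at an incomplete point. Indeed, the set of incomplete points is then compact, as one sees by normalising the weights and passing to a limit.

The two extreme levels have a simple form for twice continuously differentiable $M$. Condition (H$_{p-1}$) applies only where $\nabla M>0$. There it asks for just one nonzero direction tangent to the level set along which the second derivative is nonnegative.

Condition (H$_1$) involves only pairs of objectives. With subscripts denoting partial derivatives, it reads

$$M_j^2M_{ii}-2M_iM_jM_{ij}+M_i^2M_{jj}\geqq0\qquad\text{wherever }M_i>0\text{ and }M_j>0,\ i\neq j.\tag{11}$$

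For example, let $M(y)=\sum_ig_i(y_i)$, where each $g_i$ is twice continuously differentiable and $g_i'$ never vanishes. Then every MOLP has an optimal solution in $\mathcal R_1$ if and only if some $g_i$ is increasing and any two increasing terms $g_i$, $g_j$ with $i\neq j$ satisfy

$$\frac{g_i''(s)}{g_i'(s)^2}+\frac{g_j''(t)}{g_j'(t)^2}\geqq0\qquad\text{for all }s,t\in\mathbb R.$$

### 5.4. *The role of the assumptions*

The first example shows that all levels of Theorem 4 are different.

**Example 3.** For $1\leqq r\leqq p-1$ let

$$M(y):=-\sum_{i<r}\exp(-y_i)+\sum_{i\geqq r}y_i.$$

This function is concave and has a positive gradient. The vector $v$ required in (H$_k$) exists exactly when $S$ contains two indices that are at least $r$. This is true of all $S$ with $k+1$ elements exactly when $k\geqq r$. So every MOLP has an optimal solution in $\mathcal R_r$, and for $r\geqq2$ some MOLP has none in $\mathcal R_{r-1}$.

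For $p=3$, even the first level goes beyond Theorem 2. The function $y_1+y_2-\exp(y_3)$ is $1$-non-satiated and satisfies (G) and (11). On the line $t(2,-1,1)^T$ it equals $t-\exp(t)$, which has a strict maximum at $t=0$. It therefore violates (Q).

The next two examples show that neither non-satiation nor the additional term in statement 2 can simply be omitted.

**Example 4.** Let $p=2$ and $M(y):=-(y_1-y_2)^2$. The components of the gradient sum to zero, so (G) and (H$_1$) hold. If $\mathcal Y$ is the segment from $e^1$ to $e^2$, the only optimal solution is its midpoint, which is complete.

**Example 5.** Let $p=3$, $k=2$ and $M(y):=y_2-y_1-(y_3-\tfrac12)^2$. This function has no local maximum and satisfies (G) and (H$_2$). Let $\mathcal Y$ be the convex hull of the points

$$z(s,t):=s\,(t^2+t,\;t^2-t,\;1)^T,\qquad0\leqq s\leqq1,\quad0\leqq t\leqq\tfrac14.$$

By the convexity of $t^2$, every point of $\mathcal Y$ is $\geqq$ some $z(s,t)$. So every non-dominated point has this form. For $t>0$ the vector $\lambda(t):=(1-2t,1+2t,2t^2)^T$ is positive, and $\lambda(t)^Tz(s,\tau)=2s(\tau-t)^2$. Hence $z(s,t)$ is non-dominated for $t>0$. The points $z(s,0)$ with $s>0$ are dominated by the origin.

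If $0<s<1$ and $0<t<\tfrac14$, every weight at $z(s,t)$ is orthogonal to both partial derivatives of $z$. It is therefore a multiple of $\lambda(t)$, and the point is complete. Thus points of $\mathcal R_2$ have $s\in\{0,1\}$ or $t=\tfrac14$. Since

$$M(z(s,t))=-2st-(s-\tfrac12)^2,$$

we have $M\leqq-\tfrac3{16}$ on $\mathcal R_2$. The supremum over $\mathcal P_N$ is $0$. It is approached at $z(\tfrac12,0)\in\operatorname{cl}\mathcal P_N\setminus\mathcal P_N$.

## 6. The Nonconvex Case

Without convexity the levels of Theorem 4 collapse into one. The proof of the implication $3\Rightarrow2$ below is the argument of [9] for the nadir point, written for a general function.

**Theorem 5.** *For a continuous function $M$ the following statements are equivalent.*

1. *For every MOP with finite $\mathcal Y$, (2) has an optimal solution in $\mathcal R_{p-1}$.*
2. *For every MOP and every $y\in\mathcal P_N$, there is a $z\in\mathcal R_1$ with $M(z)\geqq M(y)$.*
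3. *For every $y\in\mathbb R^p$ there is an index $i$ such that $M(z)\geqq M(y)$ whenever $z_i\geqq y_i$ and $\pi_iz\leqq\pi_iy$.*

*Proof.* $3\Rightarrow2$. Given $y\in\mathcal P_N$, choose $i$ as in statement 3. Take a non-dominated point $q$ of $\pi_i\mathcal P$ with $q\leqq\pi_iy$, and a point $z\in\mathcal P_N$ with $\pi_iz=q$. Then $z\in\mathcal R_1$. Since $y$ is non-dominated, $z_i\geqq y_i$, and so $M(z)\geqq M(y)$.

$2\Rightarrow1$ is immediate.

$1\Rightarrow3$. Suppose that statement 3 fails at $y$. By continuity, for each $i$ there is a $z^i$ with $z^i_i>y_i$, $\pi_iz^i<\pi_iy$ and $M(z^i)<M(y)$. For $\mathcal Y:=\{y,z^1,\dots,z^p\}$, the point $y$ is non-dominated and is the only optimal solution. If $i\in S\neq[p]$, then $\pi_Sz^i<\pi_Sy$. Hence $y\notin\mathcal R_{p-1}$. □

A linear function satisfies statement 3 exactly when $\mu_i\geqq0$ and $\pi_i\mu\leqq0$ for some $i$. Among the vectors $\mu$ of Theorem 1, the reduction to subproblems therefore holds for all discrete problems if and only if $\mu$ has exactly one positive component.

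## 7. Conclusion

We have determined the continuous functions for which the theorem of Liu and Ehrgott holds. For all of them the incomplete vertices can be replaced by corner points, in convex as well as linear problems. For linear programmes the corner points form the smallest candidate set that serves all these functions. When the optimal solution need not be a vertex, a second-order condition decides, for $k$-non-satiated functions, whether it can always be found among the points with a removable set of at most $k$ objectives. Without convexity, such a reduction requires a much stronger monotonicity property.

Two matters remain open. We have not characterised the functions that are always maximised in $\mathcal R_k$ but fail to be $k$-non-satiated, and Example 4 shows that (G) and (H$_k$) do not suffice for them. We have also not tested Algorithm 1 numerically, so its running time relative to the dual algorithm of [15] remains to be examined.
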